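\documentclass{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Av}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title[Hammerstein equations in arbitrary Banach spaces]{Computing solutions of Hammerstein equations in arbitrary Banach spaces without duality maps, with applications to integral equations and variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Monotone operators, angle-bounded maps, Hammerstein equations, strong convergence, nonreflexive spaces, super weak compactness}
\subjclass[2020]{47H05, 47H30, 47J25, 46B20}

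\begin{abstract}
Let $E$ be any real Banach space, $F:E\to E^*$ an angle-bounded map that is uniformly continuous on bounded sets, and $K:E^*\to E$ a bounded continuous monotone map. We prove that an explicit averaging process with fixed weights converges strongly to the unique solution of $u+KFu=w$. The process uses no duality map, resolvent or basis, and the theorem assumes no reflexivity, compactness, differentiability or Lipschitz condition. The main step is to show that angle-boundedness forces a form of super weak compactness, which takes the place of uniform convexity of the space. When $F$ is a gradient, a one-step recursion suffices and the two maps need only be continuous. As an application, we obtain uniformly convergent iterations for systems of integral equations with nonlinearities of arbitrary growth.
\end{abstract}
\maketitle

\section{Introduction}

\noindent Let $E$ be a real Banach space with dual $E^*$. A map $A:E\to E^*$ is \emph{monotone} if $\ip{x-y}{Ax-Ay}\ge0$ for all $x,y\in E$, and \emph{bounded} if it takes bounded sets to bounded sets. Since $x$ and $Ax$ lie in different spaces, iterative methods for $Ax=0$ usually pass through the normalized duality map $J$. Bello, Uba, Omojola, Onyido and Udeani \cite{BU} studied the recursion
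\begin{equation}\label{bruck}
x_{n+1}=J^{-1}(Jx_n-\alpha_nAx_n-\alpha_n\theta_nJx_n),
\end{equation}
which in Hilbert spaces is due to Bruck \cite{Br}. They sought a strongly convergent method that solves no auxiliary equation and constructs no auxiliary set. They worked in $L_p$, $1<p\le2$, partly because $J$ can be written down there.

Their first application is to the \emph{Hammerstein equation}
\begin{equation}\label{ham}
u+KFu=w,
\end{equation}
with $F$ and $K$ monotone. This is the abstract form of the integral equation
\begin{equation}\label{int}
u(x)+\int_\Omega k(x,y)f(y,u(y))\,dy=w(x).
\end{equation}
They state the following result, which we recall only for comparison.

\begin{theorem}[\cite{BU}]
Let $X=L_p$, $1<p\le2$. Let $F:X\to X^*$ and $K:X^*\to X$ be bounded and maximal monotone, and let $u+KFu=0$ be solvable. Apply \eqref{bruck} on $X\times X^*$ to $A[u,v]=[Fu-v,Kv+u]$, with parameters that are acceptably paired in the sense of \cite{Br} and satisfy $\alpha_n\le\gamma\theta_n$ for a suitable $\gamma>0$. Then the first components converge strongly to a solution.
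\end{theorem}

\noindent The approximation theory of \eqref{ham} has lagged behind its existence theory.
\begin{itemize}
\item Coupled iterations of this kind were developed by Chidume and Zegeye \cite{CZ} in Hilbert spaces, and by Chidume and Idu \cite{CI} in uniformly convex and uniformly smooth spaces. The widest setting known to us is that of Mendy, Sene and Djitte \cite{MSD}, whose spaces are reflexive, smooth and strictly convex. Outside Hilbert spaces these methods evaluate duality maps at each step.
\item Existence needs no geometry at all once one of the two maps is \emph{angle-bounded}. This was shown by Amann \cite{Am} and Browder and Gupta \cite{BG} for linear $K$, and by Brezis and Browder \cite{BB2} for nonlinear maps. The natural spaces for \eqref{int} are then $L_\infty$ and $L_1$, where $f$ needs no growth restriction \cite{BB1}. In these spaces \eqref{bruck} is not defined.
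\item Brezis and Browder \cite{BB2} also proved strong convergence of Galerkin approximations, for separable spaces and weakly compact angle-bounded $F$. Each approximation is itself the solution of a nonlinear equation. For linear $K$ there are further methods based on splitting $K$; see \cite{Mi}.
\end{itemize}

\noindent It is therefore natural to ask whether \eqref{ham} can be solved by an explicit, strongly convergent iteration in \emph{every} Banach space. We show that it can. Put
\[
Tx=w-KFx,\qquad \ell_n=1+\frac12+\dots+\frac1n,\qquad P_Rx=\frac{x}{\max\{1,\|x\|/R\}},
\]
and consider
\begin{equation}\label{alg}
u_0\in E,\qquad u_n=\frac1{\ell_n}\sum_{k=1}^n\frac1k\,P_RTu_{n-k},\quad n\ge1.
\end{equation}
Let $F$ be angle-bounded and $K$ monotone, both bounded and continuous. Our main result, Theorem \ref{main}, says that \eqref{alg} converges strongly to the solution if $F$ is uniformly continuous on bounded sets or $K$ is compact. The radius $R$ is any number above an a priori bound. If $F$ is a gradient, as it is for a scalar equation \eqref{int}, Theorem \ref{one} gives a one-step recursion that converges for every solvable equation with continuous $F$ and $K$.

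The results of \cite{BU,CI,CZ,MSD} do not need angle-boundedness. For methods that average values of $T$ it cannot be dropped, and for non-gradient $F$ the one-step recursion can fail; see Section 5.

The space contributes nothing to our proof, so the necessary convexity has to come from the operator. Theorem \ref{swc} shows that the balls of $E$ are relatively super weakly compact for the seminorm defined by the values of $F$. In that seminorm the one-sided means in \eqref{alg} are close to mixtures of conditional expectations, and for such mixtures monotonicity gives an inequality with the right sign.

Several ingredients are borrowed. Process \eqref{alg} is a mean value process in the sense of Mann \cite{Ma}, with the classical harmonic weights of summability theory \cite{Ha}; for recent work on Mann's schemes for matrices see \cite{EW}. We use Ramsey's theorem in the manner of Brunel and Sucheston \cite{BS}, and we control martingales by uniform convexity as Pisier does in \cite{Pi}. The existence argument starts from the method of Debrunner and Flor \cite{DF}. The Lyapunov function in Theorem \ref{one} is that of mirror descent \cite{NY}.

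\section{Preliminaries}

\noindent We write $B_R$ for the closed ball of $E$ with centre $0$ and radius $R$. We call $(E,G)$ a \emph{dual pair} if $G$ is a closed subspace of $E^*$ and
\[
\|x\|=\sup\{\ip xv:v\in G,\ \|v\|\le1\}\quad\text{for all }x\in E.
\]
Then $(G,E)$ is also a dual pair. Both $(X,X^*)$ and $(X^*,X)$ are dual pairs for every Banach space $X$. A map on $E$ that is uniformly continuous on bounded sets is bounded. A map is \emph{compact} if it takes bounded sets to relatively compact sets.

\begin{definition}[\cite{BB2}]
Let $\sigma\ge1$. A family of pairs in $E\times E^*$ is \emph{$\sigma$-angle-bounded} if any three members $(x_i,v_i)$, not necessarily distinct, satisfy
\begin{equation}\label{ab}
\ip{x_3-x_2}{v_1-v_3}\le\sigma\ip{x_1-x_2}{v_1-v_2}.
\end{equation}
A map is \emph{angle-bounded} if its graph is $\sigma$-angle-bounded for some $\sigma$.
\end{definition}

\begin{remark}\label{rem}
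Taking the third pair equal to the second shows that such a family is monotone. Exchanging the two coordinates of every pair has the same effect on \eqref{ab} as exchanging the indices $1$ and $2$, so it preserves the property. Both sides of \eqref{ab} are linear in the $v_i$ and in the $x_i$. Hence, if two $\sigma$-angle-bounded families agree in one coordinate, we may add their other coordinates. For $\sigma=1$, \eqref{ab} reads
\[
\ip{x_1-x_3}{v_1}+\ip{x_3-x_2}{v_3}+\ip{x_2-x_1}{v_2}\ge0.
\]
So it holds for subdifferentials of convex functions, and in particular for normal cones of convex sets. Strongly monotone Lipschitz maps are also angle-bounded.
\end{remark}

\noindent For $F:E\to E^*$ put
\[
d(x,y)=\ip{x-y}{Fx-Fy},\qquad \omega_y(r)=\sup_{\|h\|\le r}\|F(y+h)-Fy\|.
\]

\begin{lemma}
Let $F:E\to E^*$ be $\sigma$-angle-bounded. For $x,y\in E$ and $r>0$,
\begin{equation}\label{mod}
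r\|Fx-Fy\|\le\sigma d(x,y)+r\omega_y(r).
\end{equation}
If $F0=0$, then for $x,z\in E$,
\begin{equation}\label{young}
\max\{\ip z{Fx},\ip x{Fz}\}\le\ip z{Fz}+\sigma\ip x{Fx}.
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{mod}, use \eqref{ab} at the points $(x,y,y+h)$ and take the supremum over $h\in B_r$. For \eqref{young}, use it at $(x,0,z)$ and at $(0,x,z)$.
\end{proof}

\begin{definition}
A function $\Psi$ on a convex set is \emph{uniformly convex} for a seminorm $|\cdot|$ if it is midpoint convex and for each $\varepsilon>0$ there is $\delta>0$ such that
\[
\Psi\Big(\frac{x+y}2\Big)\le\frac{\Psi(x)+\Psi(y)}2-\delta\quad\text{whenever }|x-y|\ge\varepsilon.
\]
A bounded closed convex set is \emph{super weakly compact} if its ultrapowers are relatively weakly compact.
\end{definition}

\noindent The next lemma comes from work of James, Beauzamy and Raja.

\begin{lemma}[{\cite[Proposition 2.1 and Theorem 3.8]{LR}}]\label{LR}
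For a bounded closed convex subset $C$ of a Banach space $Z$, the following are equivalent.
\begin{enumerate}
\item[(i)] $C$ is super weakly compact.
\item[(ii)] $C$ carries a bounded function that is uniformly convex for the norm.
\item[(iii)] There is no $\vartheta>0$ such that, for every $N$, there are $x_1,\dots,x_N\in C$ and $v_1,\dots,v_N$ in the unit ball of $Z^*$ with
\begin{equation}\label{james}
\ip{x_i}{v_j}=\vartheta\ \text{ for }j\le i,\qquad \ip{x_i}{v_j}=0\ \text{ for }j>i.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{HS}]\label{HS}
Let $C$ be a nonempty compact convex subset of a finite dimensional space $Y$, and let $A:C\to Y^*$ be continuous. Then there is $z\in C$ with $\ip{z'-z}{Az}\ge0$ for all $z'\in C$.
\end{lemma}

\section{Main results}

\noindent We begin with a finite dimensional obstruction. Let
\[
\mathcal D_N=\{s\in\R^N:0\le s_1\le\dots\le s_N=1\}.
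\]

\begin{lemma}\label{comb}
For each $\sigma\ge1$ there is $\eta>0$ with the following property. Given $\delta,\Lambda>0$, for all large $N$ no map $S:\R^N\to\mathcal D_N$ satisfies all of the conditions
\begin{enumerate}
\item[(S1)] $S$ is $\sigma$-angle-bounded for the usual scalar product;
\item[(S2)] $\|Sa-Sa'\|_\infty\le\eta$ whenever $\|a-a'\|_1\le\delta$;
\item[(S3)] $a\cdot Sa\ge a\cdot s-\Lambda$ for all $a\in\R^N$ and $s\in\mathcal D_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an integer $k\ge2(1+2\sigma)$ and put $\eta=1/(10(k+1))$. Suppose that such maps exist for arbitrarily large $N$. Fix $n>2k$ so large that $\lambda=2\Lambda/n$ satisfies $4(k+1)\lambda\le\delta$. To each \emph{placement} $p=(p_1<\dots<p_{2n})$ of coordinates attach the vector
\[
a^p=-\lambda(e_{p_1}+\dots+e_{p_n})+\lambda(e_{p_{n+1}}+\dots+e_{p_{2n}}).
\]
Condition (S3), with $s$ the indicator of the coordinates $\ge p_{n+1}$, gives $a^p\cdot Sa^p\ge\Lambda$.

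\emph{Step 1: homogenization.} Let $\zeta>0$. Colour each tuple $q_0<p_1<q_1<\dots<p_{2n}<q_{2n}$ by the values of $Sa^p$ at these $4n+1$ coordinates, rounded down to multiples of $\zeta$. For large $N$, Ramsey's theorem gives $12n+1$ coordinates all of whose tuples have the same colour. Keep the second, fourth, \dots, $12n$-th of them, and relabel these $1,\dots,6n$. Write the common colour as
\[
0\le\beta_0\le\alpha_1\le\beta_1\le\dots\le\alpha_{2n}\le\beta_{2n}\le1.
\]
For a placement $p$ in $\{1,\dots,6n\}$ define $S^p\in\R^{6n}$ by
\[
S^p(q)=\begin{cases}\alpha_i,&q=p_i,\\ \beta_i,&q\notin p\text{ and exactly $i$ points of $p$ precede }q.\end{cases}
\]
The discarded coordinates can fill all the gaps of $p$, so $S^p$ is within $\zeta$ of $Sa^p$ on the retained coordinates. Let $\zeta\to0$ along a sequence for which the $\alpha_i$ and $\beta_i$ converge, and use the limits from now on. The pairs $(a^p,S^p)$ then satisfy (S1), (S2) and $a^p\cdot S^p\ge\Lambda$. Since $a^p\cdot S^p\le n\lambda(\beta_{2n}-\beta_0)$, we get
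\begin{equation}\label{half}
\beta_{2n}-\beta_0\ge\tfrac12.
\end{equation}

\emph{Step 2: a shift.} For $p_i=i$ and $p'_i=i+k+1$ we have $\|a^p-a^{p'}\|_1=4(k+1)\lambda\le\delta$. At the coordinate $j+k+1$ we have $S^p\ge\beta_{j+k}$ and $S^{p'}\le\beta_j$. By (S2),
\begin{equation}\label{short}
\beta_{j+k}-\beta_j\le\eta,\qquad 0\le j\le2n-k.
\end{equation}

\emph{Step 3: moving a block.} Suppose that $j+1,\dots,j+k$ all lie in one of the halves $\{1,\dots,n\}$ and $\{n+1,\dots,2n\}$. Let $\chi=-1$ for the first half and $\chi=1$ for the second. Put
\[
U_j=\sum_{r=1}^k(\alpha_{j+r}-\beta_j),\qquad V_j=\sum_{r=1}^k(\beta_{j+k}-\alpha_{j+r}).
\]
Take three placements $p^1,p^2,p^3$ that agree except in the points numbered $j+1,\dots,j+k$, which occupy three successive sets $I_1<I_2<I_3$. Then
\[
\sum_{q\in I_b}S^{p^c}(q)-\sum_{r=1}^k\alpha_{j+r}=\begin{cases}-U_j,&b<c,\\0,&b=c,\\V_j,&b>c.\end{cases}
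\]
If $\chi=1$, then \eqref{ab} for the triple $(p^1,p^3,p^2)$ gives $V_j\le\sigma(U_j-V_j)$. If $\chi=-1$, the triple $(p^3,p^1,p^2)$ gives $U_j\le\sigma(V_j-U_j)$. In both cases
\begin{equation}\label{block}
U_j+V_j\le(1+2\sigma)\chi\,(U_j-V_j).
\end{equation}

\emph{Step 4: summation.} Put $\gamma_i=\beta_i-\beta_{i-1}$ and $\xi_i=2\alpha_i-\beta_{i-1}-\beta_i$, so that $|\xi_i|\le\gamma_i$. Then
\[
U_j+V_j=k\sum_{r=1}^k\gamma_{j+r},\qquad U_j-V_j=\sum_{r=1}^k\big[(k+1-2r)\gamma_{j+r}+\xi_{j+r}\big].
\]
Sum \eqref{block} over all admissible $j$ in one half. Call an index of that half \emph{interior} if it is not among its first $k$ or last $k$ indices, and let $W$ be the sum of the interior $\gamma_i$. By \eqref{short}, the remaining $\gamma_i$ of the half add up to at most $2\eta$.

An interior index occurs once with each value of $r$, and $\sum_r(k+1-2r)=0$. It therefore contributes $k^2\gamma_i$ to $\sum(U_j+V_j)$ and at most $k\gamma_i$ to $\chi\sum(U_j-V_j)$. Any other index contributes at most $k^2\gamma_i$ to the latter sum. Hence
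\[
k^2W\le(1+2\sigma)(kW+2k^2\eta)\le\tfrac12k^2W+k^3\eta,
\]
that is, $W\le2k\eta$. Adding the two halves gives $\beta_{2n}-\beta_0\le4(k+1)\eta=\frac25$, contrary to \eqref{half}.
\end{proof}

\begin{theorem}\label{swc}
Let $E$ be a Banach space. Let $F:E\to E^*$ be angle-bounded and uniformly continuous on bounded sets, with $F0=0$. Fix $R>0$, put
\[
|x|=\sup_{y\in B_R}|\ip x{Fy}|,
\]
and let $Z$ be the completion of $E$ modulo the kernel of this seminorm. Then the closure of the image of $B_R$ in $Z$ is super weakly compact. In particular, $B_R$ carries a bounded function that is uniformly convex for $|\cdot|$.
\end{theorem}

\begin{proof}
Let $\sigma$ be the constant of $F$ and $M=\sup_{B_R}\|F\|$. The last assertion follows from the first by Lemma \ref{LR}.

Suppose the first is false. Then there is $\vartheta>0$ such that for each $N$ we have \eqref{james}, with points $x_i$ in that closure and functionals $v_j$ satisfying $|\ip x{v_j}|\le|x|$. Approximate the $x_i$ by points of $B_R$. The matrix in \eqref{james} is invertible, so suitable linear combinations of the approximants, with coefficient matrix close to the identity, satisfy \eqref{james} exactly. We may thus assume that $x_i\in B_{2R}$. We shall construct a map excluded by Lemma \ref{comb}.

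The map $\widehat Fy=Fy-F(-y)$ is $\sigma$-angle-bounded and uniformly continuous on bounded sets. By \eqref{young} with $z=\pm y$,
\begin{equation}\label{coer}
|y|\le\ip y{\widehat Fy}+c\quad(y\in E),\qquad c=\sigma RM.
\end{equation}
Let $X=\operatorname{span}\{x_i\}$, let $\Delta\subset X^*$ be the convex hull of the restrictions of the $v_j$, and let $\rho>0$. For $a\in\R^N$ put $x_a=\vartheta^{-1}\sum a_ix_i$. Apply Lemma \ref{HS} on $(X\cap B_\rho)\times\Delta$ to the map $(y,v)\mapsto(\widehat Fy|_X-v,\ y-x_a)$. We obtain a point $(y_a,v_a)$ such that
\begin{gather*}
\nu_a:=v_a-\widehat Fy_a|_X\ \text{ is normal to $X\cap B_\rho$ at }y_a,\\
x_a-y_a\ \text{ is normal to $\Delta$ at }v_a.
\end{gather*}
By \eqref{james}, the map $v\mapsto(\vartheta^{-1}\ip{x_i}v)_{i\le N}$ takes $\Delta$ onto $\mathcal D_N$. Let $Sa$ be the image of $v_a$, so that $a'\cdot Sa=\ip{x_{a'}}{v_a}$.

By Remark \ref{rem}, the families $\{(y_a,v_a)\}$ and $\{(x_a-y_a,v_a)\}$ are $\sigma$-angle-bounded. Hence so is $\{(x_a,v_a)\}$, and (S1) holds. For $v\in\Delta$,
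\[
\ip{x_a}{v-v_a}\le\ip{y_a}{v-v_a}\le2M\rho,
\]
which is (S3) with $\Lambda=2M\rho$.

It remains to check (S2). Normality and \eqref{coer} give $\rho\|\nu_a\|=\ip{y_a}{\nu_a}\le c$. If $\|a-a'\|_1\le\delta$, the monotonicity of the two normal cones gives
\[
\ip{y_a-y_{a'}}{\widehat Fy_a-\widehat Fy_{a'}}\le\ip{y_a-y_{a'}}{v_a-v_{a'}}\le(a-a')\cdot(Sa-Sa')\le\delta.
\]
Put $\widehat\omega(r)=\sup\{\|\widehat F(y+h)-\widehat Fy\|:y\in B_\rho,\ h\in B_r\}$. By \eqref{mod},
\[
\|Sa-Sa'\|_\infty\le\frac{2R}\vartheta\Big(\frac{2c}\rho+\widehat\omega(r)+\frac{\sigma\delta}r\Big).
\]
Choose $\rho$ large, then $r$ small, then $\delta$ small, so that the right side is at most the number $\eta$ of Lemma \ref{comb}. These choices do not depend on $N$, and this contradicts that lemma.
\end{proof}

\noindent We next study the means in \eqref{alg} for an arbitrary bounded sequence $\{g_t\}_{t\ge0}$ in $E$. For $1\le m\le n$ we use the following notation, in which $n$ is suppressed:
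\[
\Av_mf=\frac1m\sum_{t=n-m}^{n-1}f_t,\qquad\theta_m=\frac{\ell_m}{\ell_n},\qquad c_m=\frac1{\ell_n}\sum_{k=m}^{n-1}\frac{\Av_kg}{k+1}.
\]
Thus $c_m$ is a combination of the $g_t$ with nonnegative weights of sum $1-\theta_m$. We put $\ell_0=0$. Since $\ell_n-\ell_t$ decreases with $t$ and $\sum_{t<n}(\ell_n-\ell_t)=n$,
\begin{equation}\label{ell}
\Av_m(\ell_n-\ell_t)\le1.
\end{equation}

\begin{lemma}\label{key}
Let $F:E\to E^*$ be continuous and angle-bounded, and let $\{g_t\}$ be bounded. Suppose that $F$ is uniformly continuous on bounded sets, or that $\{g_t\}$ is relatively compact. Let $u_0\in E$ and $u_t=\ell_t^{-1}\sum_{k=1}^tg_{t-k}/k$ for $t\ge1$. Then there are $\varepsilon_n\to0$ such that, for all $1\le m\le n$,
\begin{align}
\|\Av_m(u-c_m-\theta_mg)\|&\le\varepsilon_n,\label{k1}\\
\Av_m\ip{u-c_m-\theta_mg}{Fu}&\le\varepsilon_n.\label{k2}
\end{align}
\end{lemma}

\begin{proof}
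Put $g_t=0$ for $t<0$. Let $C$ be the closed convex hull of $0$, $u_0$ and the $g_t$, and choose $R$ with $C\subset B_R$.

\emph{Step 1: separation of scales.} Let $A_k(t)=k^{-1}\sum_{i=1}^kg_{t-i}$, so that $A_k(n)=\Av_kg$. Summation by parts gives
\begin{equation}\label{abel}
\sum_{k=1}^m\frac{g_{t-k}}k=A_m(t)+\sum_{k=1}^{m-1}\frac{A_k(t)}{k+1}.
\end{equation}
In particular, $\sum_{k>m}g_{n-k}/k=\ell_nc_m+A_n(n)-A_m(n)$. The sequence equal to $1/k$ for $k>m$, and to $0$ otherwise, has total variation $2/(m+1)$. So for $n-m\le t<n$, the sums $\sum_{k>m}g_{t-k}/k$ and $\sum_{k>m}g_{n-k}/k$ differ by at most $2R$. For these $t$ we obtain
\begin{equation}\label{dec}
u_t=c_m+\frac1{\ell_n}\Big(g_t+\sum_{k=1}^{m-1}\frac{A_k(t)}{k+1}+e_t\Big),\qquad\|e_t\|\le6R+R(\ell_n-\ell_t).
\end{equation}
By \eqref{ell}, $\Av_m\|e\|\le7R$. Also $\|\Av_mA_k-\Av_mg\|\le R(k+1)/m$. Hence the left side of \eqref{k1} is at most $8R/\ell_n$. In proving \eqref{k2} we may therefore subtract a constant from $F$ and assume that $F0=0$.

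\emph{Step 2: the seminorm.} There are a constant $M$ and a seminorm $|\cdot|\le M\|\cdot\|$ with the following properties:
\begin{enumerate}
\item[(N1)] $|\ip x{Fy}|\le|x|$ for $x\in E$ and $y\in C$;
\item[(N2)] for each $\eta>0$ there is $L_\eta$ with $\|Fx-Fy\|\le\eta+L_\eta|x-y|$ on $C$;
\item[(N3)] some $\Psi:C\to[0,1]$ is uniformly convex for $|\cdot|$.
\end{enumerate}
If $F$ is uniformly continuous on bounded sets, take the seminorm of Theorem \ref{swc}. Then (N2) follows from \eqref{mod}, because $d(x,y)\le2|x-y|$ on $C$.

If $C$ is compact, take $|x|=(1+\sup_C\|F\|)\|x\|$. Then (N2) expresses the uniform continuity of $F$ on $C$. For $\Psi$ take a multiple of $\sum_j2^{-j}\ip x{f_j}^2$, where the unit functionals $f_j$ separate the points of $C$. This function is continuous and strictly convex, hence uniformly convex by compactness.

\emph{Step 3: comparison with a martingale.} Cut $\{n-m,\dots,n-1\}$ from the left into consecutive \emph{$j$-blocks} of length $2^j$, the last one possibly shorter. Let $\Pi_j$ replace a function by its mean on each $j$-block. The partitions are nested, $\Pi_0=I$, and $\Pi_j=\Pi_h$ for $j\ge h:=\lceil\log_2m\rceil$. Note that $h\le3\ell_n$.

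Let $\varepsilon>0$, and let $\delta$ correspond to it in (N3). A midpoint convex function satisfies Jensen's inequality for rational weights. Apply this on each $(j+1)$-block to $\frac12(\Pi_jg+\Pi_{j+1}g)$, whose mean there is $\Pi_{j+1}g$. We get
\[
2\delta\,\Av_m\mathbf 1\{|\Pi_jg-\Pi_{j+1}g|\ge\varepsilon\}\le\Av_m\Psi(\Pi_jg)-\Av_m\Psi(\Pi_{j+1}g).
\]
Summing over $j<h$ gives
\begin{equation}\label{mart}
\sum_{j\ge0}\Av_m|\Pi_jg-\Pi_{j+1}g|\le3\varepsilon\ell_n+MR/\delta.
\end{equation}

Fix an integer $s\ge1$ and write $j(k)=\lfloor\log_2k\rfloor$. We claim that for $2^s\le k\le2^{-s}m$ and $j=j(k)$,
\begin{equation}\label{cmp}
\Av_m|A_k-\Pi_{j+s}g|\le\Av_m|\Pi_{j-s}g-\Pi_{j+s}g|+10MR\,2^{-s}.
\end{equation}
Call $t$ \emph{good} if $t-k$ belongs to the $(j+s)$-block of $t$. The other points form a proportion at most $k(2^{-j-s}+1/m)\le3\cdot2^{-s}$, so they contribute at most $6MR\,2^{-s}$. For good $t$,
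\[
A_k(t)-\Pi_{j+s}g(t)=\frac1k\sum_{i=1}^k(g-\Pi_{j-s}g)(t-i)+\frac1k\sum_{i=1}^k(\Pi_{j-s}g-\Pi_{j+s}g)(t-i).
\]
In the first sum, each $(j-s)$-block contained in the range of summation contributes zero. At most two other blocks meet that range, so the first term has norm at most $4R\,2^{-s}$. The second term contributes at most $\Av_m|\Pi_{j-s}g-\Pi_{j+s}g|$ to the mean. This proves \eqref{cmp}.

Now define the $C$-valued function
\[
\tilde u=c_m+Hg,\qquad H=\frac1{\ell_n}\Big(I+\sum_{k=1}^{m-1}\frac{\Pi_{j(k)+s}}{k+1}\Big).
\]
The weights $1/(k+1)$ with a given value of $j(k)$ have sum at most $1$. The indices $k<m$ not covered by \eqref{cmp} involve at most $2s+1$ values of $j(k)$. From \eqref{dec}, \eqref{mart} and \eqref{cmp},
\[
\ell_n\Av_m|u-\tilde u|\le7MR+2MR(2s+1)+10MR\,2^{-s}\ell_n+2s(3\varepsilon\ell_n+MR/\delta).
\]
Since $\varepsilon$ is arbitrary,
\begin{equation}\label{close}
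\limsup_{n\to\infty}\ \max_{m\le n}\Av_m|u-\tilde u|\le10MR\,2^{-s}.
\end{equation}

\emph{Step 4: the sign.} Write $H=\sum_{j=0}^hp_j\Pi_j$ with $p_j\ge0$, and put $\pi_j=p_0+\dots+p_j$. Then $\pi_0>0$ and $\pi_h=\theta_m$. We have
\[
\theta_mI-H=\sum_{j=1}^hq_j(I-\Pi_j)H,\qquad q_j=\frac{\theta_m}{\pi_{j-1}}-\frac{\theta_m}{\pi_j}\ge0.
\]
Indeed, both sides act as multiplication by $\theta_m-\pi_i$ on the range of $\Pi_i-\Pi_{i+1}$ for $i<h$, and both vanish on the range of $\Pi_h$. Therefore $c_m+\theta_mg-\tilde u=\sum_jq_j(\tilde u-\Pi_j\tilde u)$. The function $F(\Pi_j\tilde u)$ is constant on $j$-blocks, so
\[
\Av_m\ip{c_m+\theta_mg-\tilde u}{F\tilde u}=\sum_jq_j\,\Av_m\,d(\tilde u,\Pi_j\tilde u)\ge0.
\]
Using (N1) and (N2), we conclude that
\begin{align*}
\Av_m\ip{u-c_m-\theta_mg}{Fu}&\le\Av_m\ip{u-\tilde u}{F\tilde u}+2R\,\Av_m\|Fu-F\tilde u\|\\
&\le2R\eta+(1+2RL_\eta)\,\Av_m|u-\tilde u|.
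\end{align*}
Take the maximum over $m$ and use \eqref{close}. Letting $n\to\infty$, then $s\to\infty$, then $\eta\to0$ proves \eqref{k2}.
\end{proof}

\noindent We can now prove that \eqref{alg} converges. Existence in the pairs $(X^*,X)$ is due to Brezis and Browder \cite{BB2}; we include a proof that covers all dual pairs.

\begin{theorem}\label{main}
Let $(E,G)$ be a dual pair. Let $F:E\to G$ be angle-bounded and $K:G\to E$ monotone, both bounded and continuous. Assume that
\begin{enumerate}
\item[(a)] $F$ is uniformly continuous on bounded sets, or
\item[(b)] $K$ is compact.
\end{enumerate}
Then, for each $w\in E$, equation \eqref{ham} has exactly one solution $u^*$. There is $R_0$ such that, for every $R>R_0$ and every $u_0\in E$, the sequence \eqref{alg} converges strongly to $u^*$.
\end{theorem}

\begin{proof}
For any $R>0$, write $g_t=P_RTu_t=\lambda_tTu_t$ with $0<\lambda_t\le1$. The sequences $\{g_t\}$, $\{u_t\}$ and $\{Fu_t\}$ are bounded. In case (b), $\{g_t\}$ is relatively compact, and hence so is $\{u_t\}$. Thus in both cases Lemma \ref{key} applies, and $\sup_t\omega_{u_t}(r)\to0$ as $r\to0$.

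\emph{Step 1: uniqueness and existence.} If $x$ and $y$ are solutions, the monotonicity of $K$ gives $d(x,y)\le0$. Then $Fx=Fy$ by \eqref{mod}, and so $x=y$.

For $x\in E$, let $V_x$ be the weak$^*$ closed set of all $v\in E^*$ such that
\begin{equation}\label{V}
\ip{z-x}{v-Fz}\le2\sigma\ip{x-Tx}{Fx-v}\quad\text{for all }z\in E.
\end{equation}
Taking $z\in x+B_r$ shows that such a $v$ satisfies
\begin{equation}\label{V2}
r\|Fx-v\|\le2\sigma\ip{x-Tx}{Fx-v}+r\omega_x(r).
\end{equation}
With $r>2\sigma\|x-Tx\|$, this shows that $V_x$ is bounded, hence weak$^*$ compact.

Given $x_1,\dots,x_N$, put $a_{ij}=\ip{x_i-Tx_i}{Fx_i-Fx_j}-\frac12d(x_i,x_j)$. Since $K$ is monotone, $a_{ij}+a_{ji}\ge0$. By the minimax theorem there is a probability vector $\mu$ with $\sum_ja_{ij}\mu_j\ge0$ for all $i$. For $v=\sum_j\mu_jFx_j$, \eqref{ab} gives
\[
\ip{z-x_i}{v-Fz}\le\sigma\sum_j\mu_jd(x_i,x_j)\le2\sigma\ip{x_i-Tx_i}{Fx_i-v}.
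\]
So the sets $V_x$ have the finite intersection property, and some $v^*\in E^*$ lies in all of them.

Put $\Gamma(x)=\ip{x-Tx}{Fx-v^*}$ and $b=2\sigma\sup_{B_1}\Gamma$. Using \eqref{V} first with $z=x$, and then with $x\in B_1$, we find that
\[
\Gamma\ge0,\qquad\ip z{Fz-v^*}\ge\|Fz-v^*\|-b\quad(z\in E).
\]
Run \eqref{alg} with some $R>\sup\{\|w-Kv\|:v\in G,\ \|v\|\le\|v^*\|+b+1\}$. If $\lambda_t<1$, then $\ip{u_t}{Fu_t-v^*}\ge1$. Hence, for all $t$,
\[
\ip{u_t-g_t}{Fu_t-v^*}=\lambda_t\Gamma(u_t)+(1-\lambda_t)\ip{u_t}{Fu_t-v^*}\ge\min\{1,\Gamma(u_t)\}.
\]
Lemma \ref{key} with $m=n$, where $c_n=0$ and $\theta_n=1$, gives $\Av_n\min\{1,\Gamma(u)\}\to0$. By \eqref{V2}, $\Av_n\|Fu-v^*\|\to0$. In particular $v^*\in G$.

Put $u^*=w-Kv^*$, which lies in $B_R$. By the continuity of $K$, $\Av_n\|g-u^*\|\to0$. Now average the inequality
\[
\ell_n\|u_t-u^*\|\le\sum_{k=1}^t\frac{\|g_{t-k}-u^*\|}k+(\ell_n-\ell_t)\|u_t-u^*\|
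\]
over $t<n$ and use \eqref{ell}. This gives $\Av_n\|u-u^*\|\to0$. Along a subsequence we thus have both $u_t\to u^*$ and $Fu_t\to v^*$. So $Fu^*=v^*$, and $u^*$ solves \eqref{ham}.

\emph{Step 2: the radius.} Put $r=4\sigma\|u^*\|+1$ and
\[
R_0=\sup\{\|w-Kv\|:v\in G,\ \|v-v^*\|\le2\omega_{u^*}(r)\}.
\]
Then $R_0\ge\|u^*\|$. From now on let $R>R_0$ and $u_0$ be arbitrary, and write $d_t=d(u_t,u^*)$.

If $\lambda_t<1$, then $\|Fu_t-v^*\|>2\omega_{u^*}(r)$, and \eqref{mod} gives $\|u^*\|\,\|Fu_t-v^*\|\le d_t/2$. For every $t$ we have $\ip{Tu_t-u^*}{Fu_t-v^*}\le0$, because $K$ is monotone. Since $g_t-u^*=\lambda_t(Tu_t-u^*)-(1-\lambda_t)u^*$, it follows that
\begin{equation}\label{diss}
\ip{g_t-u^*}{Fu_t-v^*}\le d_t/2\quad\text{for all }t.
\end{equation}
By \eqref{mod}, the continuity of $K$ at $v^*$ and the boundedness of $\{g_t\}$, for each $\eta>0$ there is $L_\eta$ with
\begin{equation}\label{gd}
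\|g_t-u^*\|\le\eta+L_\eta d_t\quad\text{for all }t.
\end{equation}
Replace $u_t$, $g_t$ and $F$ by $u_t-u^*$, $g_t-u^*$ and $F(\cdot+u^*)-v^*$. Then \eqref{diss} and \eqref{gd} hold with $u^*=0$ and $v^*=F0=0$. We apply Lemma \ref{key} to these translated data.

\emph{Step 3: induction over the scales.} Put $D_m=\Av_m\ip u{Fu}$, $\bar v_m=\Av_mFu$ and $M=\sup_t\|Fu_t\|$. By \eqref{k2} and \eqref{diss},
\begin{equation}\label{D}
D_m\le\ip{c_m}{\bar v_m}+\tfrac12\theta_mD_m+\varepsilon_n.
\end{equation}
For $k<n$ let $z_k=c_k+\theta_k\Av_kg$ and $b_k=1/\theta_k-1/\theta_{k+1}$. From $c_k-c_{k+1}=(\theta_{k+1}-\theta_k)\Av_kg$ we get $c_k/\theta_k-c_{k+1}/\theta_{k+1}=b_kz_k$. Since $c_n=0$,
\[
c_m=\theta_m\sum_{k=m}^{n-1}b_kz_k,\qquad\theta_m\sum_{k=m}^{n-1}b_k=1-\theta_m.
\]
By \eqref{k1} and \eqref{young},
\[
\ip{z_k}{\bar v_m}\le\ip{\Av_ku}{\bar v_m}+M\varepsilon_n\le D_m+\sigma D_k+M\varepsilon_n.
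\]
Substitution in \eqref{D} yields
\[
D_m\le\frac{2(M+1)\varepsilon_n}{\theta_m}+2\sigma\sum_{k=m}^{n-1}b_kD_k.
\]
Fix $\tau\in(0,1)$ and consider only those $m$ with $\theta_m\ge\tau$. The $D_m$ are uniformly bounded, and $b_m\le1/(\tau^2\ell_n)$. So there are $\varepsilon_n'\to0$, independent of $m$, such that $D_m\le\varepsilon_n'+2\sigma\sum_{m<k<n}b_kD_k$. Downward induction from $m=n$ gives
\begin{equation}\label{gron}
D_m\le\varepsilon_n'\prod_{m<k<n}(1+2\sigma b_k)\le\varepsilon_n'e^{2\sigma/\tau}\qquad(\theta_m\ge\tau).
\end{equation}

\emph{Step 4: conclusion.} By \eqref{abel},
\[
u_n=\frac1{\ell_n}\Big(\Av_ng+\sum_{m=1}^{n-1}\frac{\Av_mg}{m+1}\Big).
\]
This is a convex combination in which the indices with $\theta_m<\tau$ carry total weight at most $\tau$. For the other indices, \eqref{gd} and \eqref{gron} give $\|\Av_mg\|\le\eta+L_\eta\varepsilon_n'e^{2\sigma/\tau}$. Hence $\limsup\|u_n\|\le2R\tau+\eta$. As $\tau$ and $\eta$ are arbitrary, the translated sequence tends to $0$.
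\end{proof}

\begin{remark}
The radius can be chosen without knowing $u^*$. The monotonicity of $K$ gives $d(u^*,0)\le\|T0\|\,\|Fu^*-F0\|$. Hence, by \eqref{mod},
\[
\|Fu^*-F0\|\le2\omega_0(2\sigma\|T0\|+1).
\]
This bounds $v^*$, $u^*$ and $R_0$ in terms of $\sigma$, $\|w\|$ and the bounds of $F$ and $K$ on balls. If $KF$ has bounded range, $P_R$ can be omitted from \eqref{alg}.
\end{remark}

\noindent The roles of the two maps can be exchanged. The next statement includes the bounded linear angle-bounded operators $K$ of \cite{Am,BG}.

\begin{corollary}
Let $(E,G)$ be a dual pair. Let $K:G\to E$ be angle-bounded and uniformly continuous on bounded sets, and let $F:E\to G$ be bounded, continuous and monotone. For large $R$ and any $v_0\in G$, define
\[
v_n=\frac1{\ell_n}\sum_{k=1}^n\frac1kP_RF(w-Kv_{n-k}).
\]
Then $w-Kv_n$ converges strongly to the unique solution of \eqref{ham}.
\end{corollary}

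\begin{proof}
Apply Theorem \ref{main} in the pair $(G,E)$ to the maps $v\mapsto Kv-w$ and $x\mapsto-F(-x)$, with right side $0$. The resulting equation is $v=F(w-Kv)$. Its solutions correspond to those of \eqref{ham} through $u=w-Kv$ and $v=Fu$.
\end{proof}

\noindent When $F$ is a gradient, it can itself play the part of $J^{-1}$ in \eqref{bruck}. This gives a method with no memory and no unknown constant.

\begin{theorem}\label{one}
Let $(E,G)$ be a dual pair. Let $F:E\to G$ be the continuous derivative of a convex function $\Phi$, and let $K:G\to E$ be continuous and monotone. Suppose that \eqref{ham} has a solution $u^*$. For any $u_0\in E$, define
\begin{equation}\label{alg1}
u_{n+1}=u_n+\alpha_nr_n,\qquad r_n=w-KFu_n-u_n,
\end{equation}
where $\alpha_n$ is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that
\begin{equation}\label{ls}
\ip{r_n}{F(u_n+\alpha r_n)-Fu_n}\le e^{-t_n},\qquad t_n=\sum_{j<n}\alpha_j.
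\end{equation}
Then $u_n\to u^*$ strongly.
\end{theorem}

\begin{proof}
The steps are well defined because $F$ is continuous. Put $v^*=Fu^*$, $v_n=Fu_n$, $d_n=d(u_n,u^*)$ and $\kappa_n=\ip{Kv_n-Kv^*}{v_n-v^*}$. Let
\[
\phi_n=\Phi(u_n)-\Phi(u^*)-\ip{u_n-u^*}{v^*}\ge0.
\]
By convexity and \eqref{ls},
\[
\phi_{n+1}-\phi_n\le\alpha_n\ip{r_n}{v_{n+1}-v^*}\le\alpha_n(e^{-t_n}-d_n-\kappa_n).
\]
Since $\sum\alpha_ne^{-t_n}\le e$, the series $\sum\alpha_n(d_n+\kappa_n)$ converges.

Given $\eta>0$, choose $\rho>0$ such that $\|K(v^*+h)-Kv^*\|\le\eta$ for all $h\in G$ with $\|h\|\le\rho$. Monotonicity at the points $v_n$ and $v^*+h$ gives
\[
\ip{Kv_n-Kv^*}h\le\kappa_n+\eta(\|v_n-v^*\|+\rho).
\]
By \eqref{mod}, $\|v_n-v^*\|\le\rho+Ld_n$ for some constant $L$. Taking the supremum over $h$, we obtain a constant $L_\eta$ with $\|Tu_n-u^*\|\le3\eta+L_\eta(d_n+\kappa_n)$. Hence
\begin{equation}\label{rec}
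\|u_{n+1}-u^*\|\le(1-\alpha_n)\|u_n-u^*\|+3\eta\alpha_n+L_\eta\alpha_n(d_n+\kappa_n).
\end{equation}

Suppose that $\sum\alpha_n<\infty$. Then $\{u_n\}$ is bounded and $\sum\alpha_n\|r_n\|<\infty$. So $u_n$ converges, and by continuity $r_n$ converges too. The left side of \eqref{ls} at $\alpha=2\alpha_n$ then tends to $0$, while the right side has a positive limit. This contradicts the choice of $\alpha_n$ for large $n$. Therefore $\sum\alpha_n=\infty$, and \eqref{rec} gives $\limsup\|u_n-u^*\|\le3\eta$ for every $\eta>0$.
\end{proof}

\begin{remark}
Process \eqref{alg} stores all earlier values, and we claim no rate of convergence for it. We also leave open the case in which $F$ is merely continuous and not a gradient, while $K$ is neither compact nor covered by the corollary.
\end{remark}

\section{Applications}

\subsection{Application to systems of Hammerstein integral equations}
Let $\Omega$ be a $\sigma$-finite measure space. We consider \eqref{int} for functions with values in $\R^N$.

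\begin{theorem}\label{app}
Let $k$ be a bounded measurable $N\times N$ matrix function on $\Omega\times\Omega$ such that
\[
\iint v(x)\cdot k(x,y)v(y)\,dx\,dy\ge0\quad\text{for all }v\in L_1(\Omega;\R^N).
\]
Let $f(y,\xi)$ be measurable in $y$. Let it be continuous and $\sigma$-angle-bounded in $\xi$, with $\sigma$ independent of $y$, and suppose that $\sup_{|\xi|\le r}|f(\cdot,\xi)|\in L_1$ for every $r$.

Then, for each $w\in L_\infty$, equation \eqref{int} has a unique solution in $L_\infty$. For all large $R$, the sequence \eqref{alg} converges to it in the norm of $L_\infty$. If each $f(y,\cdot)$ is a gradient, so does the sequence \eqref{alg1}.
\end{theorem}

\begin{proof}
Take $E=L_\infty$ and $G=L_1$. The integral operator $K:L_1\to L_\infty$ is bounded, linear and monotone. Integrating \eqref{ab} shows that $Fu=f(\cdot,u(\cdot))$ is $\sigma$-angle-bounded. If $u,u'\in B_r$ and $\|u-u'\|_\infty\le\delta$, then
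\[
\|Fu-Fu'\|_1\le\int_\Omega\sup\{|f(y,\xi)-f(y,\xi')|:|\xi|,|\xi'|\le r,\ |\xi-\xi'|\le\delta\}\,dy.
\]
The right side tends to $0$ with $\delta$, by dominated convergence. So Theorem \ref{main}(a) applies. In the gradient case, $F$ is the derivative of the convex function $\Phi(u)=\int_0^1\ip u{F(su)}\,ds$, and Theorem \ref{one} applies.
\end{proof}

\noindent For $N=1$, the conditions on $f$ say only that it is continuous and nondecreasing in $\xi$ and integrable in $y$ for each $\xi$. These are the conditions on $f$ in the existence theorem of \cite{BB1}.

\subsection{Application to variational inequality problems}
Let $\Omega$ be a probability space and $\mathcal P\subset L_1$ its set of probability densities. We look for $v^*\in\mathcal P$ such that
\begin{equation}\label{vi}
\ip{Kv^*}{v-v^*}+\int v\log v-\int v^*\log v^*\ge0\quad\text{for all }v\in\mathcal P.
\end{equation}

\begin{theorem}
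Let $K:L_1\to L_\infty$ be bounded, continuous and monotone. Put $Fu=e^u/\int e^u$ and $w=0$, and let $\{u_n\}\subset L_\infty$ be given by \eqref{alg1}. Then $Fu_n$ converges in $L_\infty$ to a solution of \eqref{vi}.
\end{theorem}

\begin{proof}
The map $F$ is the derivative of the convex function $\log\int e^u$. It is Lipschitz on bounded sets, even as a map into $L_\infty$. Theorem \ref{main} provides a solution $u^*$ of $u+KFu=0$, and Theorem \ref{one} gives $u_n\to u^*$. For $v^*=Fu^*$, the function $Kv^*+\log v^*$ is constant. So the left side of \eqref{vi} equals $\int v\log(v/v^*)$, which is nonnegative.
\end{proof}

\section{Illustrative examples}

\noindent In these examples we identify $\R^2$ with $\mathbb C$.

\begin{example}[The one-step recursion can fail when $F$ is not a gradient]
Let $Fu=(1+i)u$, $Kv=2iv$ and $w=0$. Then $F$ is strongly monotone and Lipschitz, $K$ is monotone, and $Tu=(2-2i)u$. A step $u\mapsto u+\alpha(Tu-u)$ multiplies $|u|$ by $|1+\alpha(1-2i)|$, which is at least $1$ for all $\alpha\ge0$. So no choice of nonnegative steps in \eqref{alg1} leads from $u_0\ne0$ to the solution $0$. By Theorem \ref{main}, the sequence \eqref{alg} does converge to $0$.
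\end{example}

\begin{example}[Angle-boundedness cannot be dropped]
Let $Fu=iu$, $Kv=2iv$ and $w=0$. Both maps are monotone, $Tu=2u$, and the only solution is $0$. Start at a real $u_0>0$, and let each $u_n$ be any convex combination of the points $u_j$ and $P_RTu_j$ with $j<n$. By induction, $u_n\ge\min\{u_0,R\}$ for all $n$. So no averaging process of this form converges to the solution.
\end{example}

\begin{example}[A nonsmooth, noncompact system]
On $\Omega=(0,1)$ take
\[
k(x,y)=\operatorname{sign}(x-y)+2i,\qquad f(\xi)=(1+i)\xi+|\xi|^{-1/2}\xi+e^{|\xi|^2}\xi,\qquad f(0)=0.
\]
The quadratic form of $k$ vanishes. The last two terms of $f$ are gradients of convex functions, so $f$ is angle-bounded by Remark \ref{rem}. The map $F$ is not a gradient, is not locally Lipschitz, and does not take any $L_p$ with $p<\infty$ into $L_1$. The operator $K:L_1\to L_\infty$ is not compact. Nevertheless, by Theorem \ref{app}, the sequence \eqref{alg} converges in $L_\infty$ to the solution for every bounded $w$ and all large $R$.
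\end{example}

\end{document}
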